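\documentclass[sigconf,nonacm]{acmart}
\setcopyright{none}
\title{Certifying Mean--Variance Equilibrium by Shortening a Deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\spn}{\operatorname{span}}
\newtheorem{theorem}{Theorem}

\begin{document}
\begin{abstract}
An inaccurate critic can hide a profitable deviation from a portfolio policy. Tavakoli et al.\ bound the true mean--variance gain from such a deviation using the gain that the critic reports and the spans of its Bellman residuals. We give a simpler proof of their theorem, with the same constants, for unrestricted and convex action sets at once. If a trade truly gains $r^2$ and the scaled, centred critic error is at most $B<r$, then the fraction $1-B/r$ of that trade gains at least $(r-B)^2$ according to the critic. Checking this takes two lines and the scalar inequality $2xy\le x^2+y^2$. No constrained maximiser, variational inequality or covariance projection is needed.
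\end{abstract}
\keywords{mean--variance equilibrium, actor--critic, residual certificate, span seminorm}
\maketitle

\section{Introduction}
A policy is a mean--variance equilibrium when no single action can be profitably changed while later actions stay fixed. The value of a change depends on the covariance between the current return and expected future gains. A learner sees those gains only through a critic, so an audit must allow for the critic's error.

Tavakoli et al.~\cite{tavakoli2026}, Theorem~1, supply this allowance. For unrestricted actions they solve the deviation problem and compare gradients in the inverse-covariance norm. Under constraints they take the critic's optimal action and use its variational inequality to control its distance from two other actions. Both cases then need a linear-projection bound on a covariance vector.

We work with one deviation at a time and compare it with a shorter trade in the same direction. Shortening reduces the linear part of the gain proportionally and the variance penalty quadratically. The difference pays for the critic's error, and convexity keeps the shorter trade feasible.

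\paragraph{Contributions.}
We give: (i) one scalar argument for both parts of the certificate; and (ii) as by-products, the reverse bound and a market attaining equality. The certificate belongs to Tavakoli et al. Our claim is the simpler proof, which invokes no lemma from their paper or elsewhere.

\paragraph{Roadmap.}
Section~2 attributes the ingredients. Section~3 fixes the model, and Section~4 states and proves the theorem. Section~5 compares the two proofs and works through the equality case.

\section{Related work}
\paragraph{Equilibrium and its certification.}
Basak and Chabakauri~\cite{basak2010} derive time-consistent mean--variance policies and their hedging term. Lesmana and Pun~\cite{lesmana2021} and Guo et al.~\cite{guo2026} learn equilibria of time-inconsistent problems. The closest work is Tavakoli et al.~\cite{tavakoli2026}, Section~4.1, which contains the only earlier proof of the certificate known to us. We take the model and definitions from their Eqs.~(1) and (8)--(12).

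\paragraph{Span bounds.}
Contraction of the span under a stochastic matrix is due to Dobrushin~\cite{dobrushin1956}; Chen et al.~\cite{chen2025} study seminorm contraction in learning. Our first step is the error recursion of Tavakoli et al., with the standard contraction argument written out. Centring a function at the midpoint of its range is also the usual route to Popoviciu's variance bound. Nothing in that step is new.

\paragraph{Gap functions and shortened steps.}
The best feasible improvement of a concave quadratic model is a regularised gap function in the sense of Fukushima~\cite{fukushima1992}. A rescaled version defines the proximal-PL condition of Karimi et al.~\cite{karimi2016}, Section~4. Bounding such a model by testing a point on a feasible segment is familiar from convergence proofs, for example those of Nesterov~\cite{nesterov2013}. Absorbing a cross term by $2xy\le x^2+y^2$ is equally standard. What we add is the step fraction that makes these two devices return the certificate exactly.

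\section{Objectives and residuals}
\subsection{True and critic-based objectives}
The market has an exogenous Markov state $Z_t$ with finitely many values and transition matrices $P_t$, for $0\le t<T$. Given $Z_t=z$, the excess return $R_t\in\mathbb R^d$ has mean $m_t(z)$ and finite covariance $\Sigma_t(z)\succ0$. It may depend on $Z'=Z_{t+1}$. Given $Z'$, later states and returns are independent of $(Z_t,R_t)$. A deterministic, wealth-independent policy $u$ generates
\[
 X_{t+1}=sX_t+R_t^\top u_t(Z_t),\qquad H_t=s^{T-t-1},
\]
with constant $s>0$. The investor values terminal wealth by $\E X_T-\varphi\Var X_T$, where $\varphi>0$. Moments are conditional on $Z_t=z$, and we often suppress $z$.

The conditional mean of the remaining gain $\sum_{k\ge t}H_kR_k^\top u_k(Z_k)$ is given by
\begin{equation}\label{eq:a}
 a_T=0,\qquad a_t=H_tm_t^\top u_t+P_ta_{t+1}.
\end{equation}
Playing $v$ at date $t$ and following $u$ afterwards has value
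\begin{equation}\label{eq:J}
\begin{split}
 J_t(v)={}&H_tm_t^\top v-\varphi H_t^2v^\top\Sigma_tv\\
 &-2\varphi H_t\Cov(R_t,a_{t+1}(Z'))^\top v+\mathrm{const}.
\end{split}
\end{equation}
Indeed, the gain after date $t$ does not depend on $v$, and its mean given $(R_t,Z')$ is $a_{t+1}(Z')$.

A critic is any sequence of real functions $c_0,\dots,c_T$ of the state. Write $J_t^c$ for Eq.~\eqref{eq:J} with $c_{t+1}$ in place of $a_{t+1}$. Its gradient at $u_t$ is
\[
 g_t=H_tm_t-2\varphi H_t\Cov(R_t,c_{t+1}(Z'))-2\varphi H_t^2\Sigma_tu_t.
\]
For an action set $C$ containing $u_t(z)$, the true and reported deviation gains are the nonnegative numbers
\begin{align*}
 \mathcal E_t(z)&=\sup_{v\in C}\,[J_t(v)-J_t(u_t(z))],\\
 \mathcal E_t^c(z)&=\sup_{v\in C}\,[J_t^c(v)-J_t^c(u_t(z))].
\end{align*}

\subsection{Accumulated residuals}
Let $\spn(f)=\max f-\min f$. The Bellman residual and the Dobrushin coefficient are
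\begin{align}
 e_t&=c_t-H_tm_t^\top u_t-P_tc_{t+1},\label{eq:e}\\
 \rho_t&=\tfrac12\max_{z,w}\sum_j|P_t(z,j)-P_t(w,j)|.\nonumber
\end{align}
They accumulate through
\[
 S_T=\spn(c_T),\qquad S_t=\spn(e_t)+\rho_tS_{t+1}.
\]
Finally, $\|x\|_A^2=x^\top Ax$.

\section{Certifying with a shortened deviation}
\begin{theorem}[Tavakoli et al.~\cite{tavakoli2026}, Theorem~1]\label{th:audit}
For every $t<T$, every state $z$ and every convex $C\subseteq\mathbb R^d$ containing $u_t(z)$,
\begin{equation}\label{eq:audit}
 \sqrt{\mathcal E_t(z)}\le\sqrt{\mathcal E_t^c(z)}+\frac{\sqrt\varphi}{2}S_{t+1}.
\end{equation}
When $C=\mathbb R^d$, the first term on the right equals
\begin{equation}\label{eq:free}
 \frac{\|g_t(z)\|_{\Sigma_t(z)^{-1}}}{2\sqrt\varphi H_t}.
\end{equation}
\end{theorem}

The original statement also asks that $C$ be closed and that the critic's maximum be attained. We use neither condition.

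\begin{proof}
\emph{Centre the critic error.}
Let $\delta_t$ be $c_t-a_t$ minus the midpoint of its range. We show by backward induction that $|\delta_t|\le S_t/2$. This holds at $T$ because $a_T=0$. Equations~\eqref{eq:a} and~\eqref{eq:e} give $\delta_t=e_t+P_t\delta_{t+1}+\mathrm{const}$. Hence, for any states $z,w$,
\begin{align*}
 \delta_t(z)-\delta_t(w)
 &\le\spn(e_t)+\sum_j|P_t(z,j)-P_t(w,j)|\,\frac{S_{t+1}}2\\
 &\le S_t,
\end{align*}
which completes the induction.

\emph{Shorten the deviation.}
Fix $t$, $z$ and a feasible action $u_t+h$. Put
\begin{gather*}
 W=\sqrt\varphi H_t(R_t-m_t)^\top h,\qquad D=\sqrt\varphi\,\delta_{t+1}(Z'),\\
 \ell=g_t^\top h,\qquad B=\sqrt\varphi\,S_{t+1}/2.
\end{gather*}
Then $\E W=0$ and $|D|\le B$. Expanding Eq.~\eqref{eq:J} gives, for any real $\theta$,
\begin{align}
 J_t(u_t+h)-J_t(u_t)&=\ell-\E W^2+2\E[WD],\label{eq:true}\\
 J_t^c(u_t+\theta h)-J_t^c(u_t)&=\theta\ell-\theta^2\E W^2.\label{eq:seen}
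\end{align}
We must bound the gain in Eq.~\eqref{eq:true} by $(\sqrt{\mathcal E_t^c}+B)^2$, so we may assume that it equals $r^2$ with $r>B$. Take $\theta=1-B/r\in(0,1]$. Pointwise, $2WD\le2B|W|\le(B/r)(r^2+W^2)$. Therefore
\begin{equation}\label{eq:key}
 \ell=\E[r^2+W^2-2WD]\ge\theta\,(r^2+\E W^2).
\end{equation}
The action $u_t+\theta h$ is feasible by convexity, so
\begin{equation}\label{eq:finish}
 \mathcal E_t^c\ge\theta\ell-\theta^2\E W^2\ge\theta^2r^2=(r-B)^2.
\end{equation}
Thus $r\le\sqrt{\mathcal E_t^c}+B$, which proves Eq.~\eqref{eq:audit}.

\emph{Evaluate the unrestricted term.}
On $\mathbb R^d$, the critic's gain $g_t^\top h-\varphi H_t^2h^\top\Sigma_th$ is largest at $h=\Sigma_t^{-1}g_t/(2\varphi H_t^2)$. Its value there is the square of Eq.~\eqref{eq:free}.
\end{proof}

\section{Interpretation and comparison}
\paragraph{What the proof removes.}
The earlier proof is already short, and its constrained half could also serve for $C=\mathbb R^d$. We therefore compare with that half alone. Both proofs use the span recursion and the maximum of an unrestricted quadratic. Between those steps, the earlier one needs:
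\begin{enumerate}
\setlength{\itemsep}{0pt}
\item a maximiser $v_c$ of $J_t^c$ over $C$;
\item quadratic decay of $J_t^c$ away from $v_c$, obtained from the variational inequality and applied at both the deviation and the current action;
\item a split of the error term at $v_c$, a dual-norm estimate for each piece, and a maximisation over the distance to $v_c$;
\item the projection bound $\|\Cov(R_t,D)\|_{\Sigma_t^{-1}}^2\le\Var D$;
\item the range bound $\Var D\le\spn(D)^2/4$.
\end{enumerate}
Equations~\eqref{eq:key}--\eqref{eq:finish} replace all five. Their only estimates are $|D|\le B$, which the recursion already supplies, and $(r-|W|)^2\ge0$.

The role of each hypothesis is now visible. Convexity is used only for segments starting at $u_t(z)$. The inverse covariance is used only to evaluate Eq.~\eqref{eq:free}. Equation~\eqref{eq:audit} therefore also holds for sets star-shaped about the current action, and for singular covariance if infinite gains are allowed.

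\paragraph{The reverse bound.}
Exchanging $J_t$ and $J_t^c$ preserves Eqs.~\eqref{eq:true}--\eqref{eq:seen}, with $\ell+2\E[WD]$ in place of $\ell$ and $-D$ in place of $D$. The same two lines then give
\begin{equation}\label{eq:two}
 \Bigl|\sqrt{\mathcal E_t(z)}-\sqrt{\mathcal E_t^c(z)}\Bigr|\le\frac{\sqrt\varphi}{2}S_{t+1}.
\end{equation}
An exact-model audit with tolerance $\tau$ can thus reject a policy whenever $\sqrt{\mathcal E_t^c(z)}>\sqrt\tau+B$.

\paragraph{A worked equality case.}
Fix $t$, and prescribe $S_T\ge0$ together with residual spans $\eta_k\ge0$ and coefficients $\rho_k\in[0,1]$ for $t<k<T$. Set $S_k=\eta_k+\rho_kS_{k+1}$. Take states $\pm1$, one asset, $C=\mathbb R$ and $u=0$, so that $a=0$. At each date $k>t$, let the state persist with probability $(1+\rho_k)/2$ and let the return be an independent fair sign. The Dobrushin coefficient is then $\rho_k$. The critic $c_k(z)=S_kz/2$ has residual $e_k(z)=\eta_kz/2$, of the prescribed span.

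At date $t$, let $Z'$ be a fair sign and $R_t=m+Z'$. Then $\Sigma_t=1$ and $g_t=H_t(m-\varphi S_{t+1})$, so
\[
 \sqrt{\mathcal E_t}=\frac{|m|}{2\sqrt\varphi},\qquad
 \sqrt{\mathcal E_t^c}=\frac{|m-\varphi S_{t+1}|}{2\sqrt\varphi}.
\]
Equation~\eqref{eq:audit} is an equality for $m\ge\varphi S_{t+1}$. The other direction of Eq.~\eqref{eq:two} is an equality for $m\le0$. No smaller allowance can therefore be computed from $\varphi$ and these spans and coefficients alone.

\paragraph{Scope of the result.}
As in the original, the theorem concerns a single changed action, exogenous states and wealth-independent policies. The sampled audit of Tavakoli et al.~\cite{tavakoli2026}, Section~8, substitutes confidence bounds into the same inequality and is unaffected. We do not revisit their reward calibration or experiments.

\section{Conclusion}
A deviation that gains more than the squared critic allowance has a shortened version whose gain the critic can see. Choosing the fraction $1-B/r$ turns this observation into the full residual certificate, with sharp constants and without solving or characterising the constrained problem.

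\end{document}
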